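# Variational Information, Redundant Hypotheses, and Algebraic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several hypotheses are learned from one sample, one has to keep track of what they jointly reveal about a training example. This can be done with mutual information, or with variational information, which measures the worst expected generalization risk over bounded losses. Both obey a chain rule, so one might expect them to support the same deductions at the same rates. Suppose that certain groups of hypotheses add at most $\epsilon$ to certain others. How much can a further group add? For mutual information, either no bound follows or the answer is $O(\epsilon)$. For variational information, we show that every valid deduction holds with error $O(\sqrt\epsilon)$, whatever the alphabets. We then prove that for **every algebraic number** $\alpha\in[1/2,1]$, some deduction has optimal error $\epsilon^{\alpha+o(1)}$. The exponent $1/\sqrt2$ occurs with 26 hypotheses. Consequently, no finite list of polynomial inequalities can complete the chain rule. The matching lower bounds hold even when the training example is a single bit.

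## 1 Introduction

In adaptive learning, a sample $S_m=\{Z_1,\dots,Z_m\}$ is used many times and produces hypotheses $H_1,\dots,H_n$. Let $Z_{trn}$ be a uniformly chosen member of the sample. Alabdulmohsin (2015) showed that the worst expected generalization risk of a hypothesis $H$, over all losses in $[0,1]$, is the *variational information* $\mathcal J(Z_{trn};H)$. This is the total variation analogue of the mutual information $I(Z_{trn};H)$.

Alabdulmohsin (2016) then introduced a conditional version and proved a chain rule. It charges $\mathcal J(Z_{trn};H_A\mid H_B)$ for releasing a group of hypotheses $H_A$ after a group $H_B$. When the charge is small, $H_A$ is nearly redundant given $H_B$. That paper also used the chain rule to deduce some redundancies from others, such as in the data processing inequality. In each of these deductions, the errors simply add.

We ask how errors propagate in an arbitrary deduction of this kind. Write $Z$ for the target variable, such as $Z_{trn}$.

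**Definition 1 (Rule).** A *rule* on $n$ hypotheses consists of *premises* $(A_i,B_i)$, $1\le i\le k$, and a *conclusion* $(A_0,B_0)$. All are pairs of subsets of $\{1,\dots,n\}$, and $A_0\not\subseteq B_0$.

**Definition 2 (Modulus and Exponent).** The *modulus* of a rule is
$$\omega(\epsilon)=\sup\big\{\mathcal J(Z;H_{A_0}\mid H_{B_0})\;:\;\mathcal J(Z;H_{A_i}\mid H_{B_i})\le\epsilon\text{ for }1\le i\le k\big\},$$
where the supremum is over all finite-valued $Z,H_1,\dots,H_n$. The rule has *exponent* $\alpha$ if $\omega(\epsilon)=\epsilon^{\alpha+o(1)}$ as $\epsilon\to0$.

For instance, place five hypotheses on a circle, and suppose that each is nearly redundant given its predecessor. Is each nearly redundant given its successor? For mutual information, the clockwise and counterclockwise charges have the same sum, so the error is linear. For variational information, we will see that the modulus is $\Theta(\sqrt\epsilon)$.

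Pinsker's inequality makes a square root plausible, and it might suggest that $1$ and $1/2$ are the only positive exponents. Our main result is that every algebraic number between them is the exponent of some rule. For all of these rules, the corresponding bound in mutual information is linear.

The upper bounds come from an interpolation inequality between total variation and Hellinger distance, which we feed back into itself. The lower bounds come from a construction in which four steps, none of which gains information about $Z$, together recover an unobserved signal with high probability.

After fixing notation and discussing earlier work, we recall the chain rule and identify the valid rules. We then state the bounds, their implications, and their tightness. All proofs are in the appendices.

## 2 Terminology and Notation

For a set $S$ of indices, $H_S=(H_i)_{i\in S}$. We identify a hypothesis with its index when convenient. The posterior of the target is the random vector
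$$M_S(z)=\Pr\{Z=z\mid H_S\}.$$
The conditional variational information is the expected total variation distance between the conditional joint law and the product of its marginals. Equivalently,
$$\mathcal J(Z;H_A\mid H_B)=\tfrac12\,\mathbb E\sum_z|M_{A\cup B}(z)-M_B(z)|.\tag{1}$$

For $1\le p\le2$ and $x,y\ge0$, put
$$d_p(x,y)=\frac{|x-y|^p}{(x+y)^{p-1}},\qquad D_p(S,T)=\mathbb E\sum_z d_p\big(M_S(z),M_T(z)\big),$$
with $d_p(0,0)=0$. These are the Puri–Vincze divergences (Kafka et al., 1991). Thus $D_1(A\cup B,B)=2\mathcal J(Z;H_A\mid H_B)$, while $D_2$ is comparable to an expected squared Hellinger distance.

Our lower bounds use a binary $Z$ and hypotheses with values in standard Borel spaces. This does not change the problem. Under increasingly fine finite quantizations, every $M_S$ converges in $L^1$ by martingale convergence, so every quantity (1) converges.

## 3 Related Work

Russo and Zou (2016) proposed an information budget for adaptive analysis, based on the chain rule for mutual information. Alabdulmohsin (2016) supplied its variational counterpart. We do not use the concentration claims of the latter paper, whose distribution-dependent form is contradicted by an example of Harutyunyan et al. (2022). Chain rules, subadditivity and tensorization for other $f$-divergences are studied by Wang and Gohari (2025), Abin and Gohari (2026), and Cruz et al. (2026).

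At $\epsilon=0$, a rule is an implication between conditional independence statements. The circular rules are due to Studený (1992). Approximate implication has been studied with errors measured in Shannon information. Kenig and Suciu (2022) and Kenig (2023) give classes of implications that relax to linear inequalities, and examples of Kaced and Romashchenko (2013) show that not all do. General conditional independence implication is undecidable (Li, 2023; Kühne and Yashfe, 2022). Recent preprints prove undecidability of linear entropy inequalities (arXiv:2612.24918) and non-semialgebraicity of the entropy region (arXiv:2612.21228).

Those phenomena require statements about several different targets. With one target, the Shannon problem is elementary (Proposition 1). The exponents found here therefore come entirely from measuring the error in total variation. To our knowledge, no optimal exponent strictly between $1/2$ and $1$ was previously known for such a rule.

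Several of our tools have precedents. Summing a convex function of the posterior along a cycle is the standard argument for approximate agreement (Aaronson, 2005). Hellinger distance replaces mutual information in, for example, Jayram (2009). Lemma 1 is inspired by the embezzlement of entanglement (van Dam and Hayden, 2003). Its additional difficulty is that it must reproduce the realized value of a signal, and not only its law. Its proof uses the reduction of a bounded likelihood ratio to randomized response (Kairouz et al., 2015). Proposition 2 uses the model sets of Meyer (1972).

## 4 The Chain Rule

### 4.1 Previous Results

**Theorem 1 (Alabdulmohsin, 2016).** For any random variables,
$$\mathcal J\big(Z;(H_1,\dots,H_n)\big)\le\sum_{t=1}^n\mathcal J\big(Z;H_t\mid(H_1,\dots,H_{t-1})\big).$$

In addition, $\mathcal J(Z;H_A\mid H_B)$ is nondecreasing in $A$, by (1) and Jensen's inequality. For mutual information, the chain rule is an equality. As a result, all conditional terms are differences of the single set function $S\mapsto I(Z;H_S)$.

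### 4.2 Valid Rules

**Definition 3 (Validity).** A rule is *valid* if $B_0$ can be reached from $A_0\cup B_0$ by moves of two kinds: enlarging the current set, and replacing the set $A_i\cup B_i$ by $B_i$ for some premise $i$.

The next proposition justifies the name. It is a standard consequence of secret sharing (Ito et al., 1987).

**Proposition 1.**

1. Every valid rule satisfies $I(Z;H_{A_0}\mid H_{B_0})\le\sum_{i=1}^kI(Z;H_{A_i}\mid H_{B_i})$.
2. For an invalid rule, all premise terms can be zero while $H_{B_0}$ is independent of $Z$ and $H_{A_0\cup B_0}$ determines $Z$. The law of $Z$ can be prescribed, so $\omega\equiv1$.
3. The functions $S\mapsto I(Z;H_S)$ are exactly the nondecreasing set functions that vanish at $\emptyset$.

For mutual information, then, the chain rule and nonnegativity describe everything that can be said about one target.

## 5 Mutual Information vs. Variational Information

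### 5.1 A Bound for Every Valid Rule

Small variational information does not imply small mutual information on large alphabets. We therefore cannot simply combine Proposition 1 with Pinsker's inequality. A square-root bound holds nonetheless.

**Theorem 2.** For a valid rule with $k$ premises and $0<\epsilon\le1$,
$$\epsilon\le\omega(\epsilon)\le\sqrt{2k(k+2)\epsilon}.$$
More precisely, if all premise terms are at most $\epsilon$, then $D_2(A_0\cup B_0,B_0)\le4k(k+2)\epsilon$.

Hence the exponent of a valid rule can only lie in $[1/2,1]$.

### 5.2 Self-Generating Sets

Exponents will combine through the operation
$$\Phi(a,b)=a+\frac{b-a}{2b}.$$
Note that $\Phi(0,1)=1/2$, and that $a<\Phi(a,b)<b$ whenever $1/2\le a<b\le1$.

**Definition 4 (Self-Generating Set).** A finite set $U\subseteq\{0\}\cup[1/2,1]$ containing $0$, $1/2$ and $1$ is *self-generating* if each $u\in U\setminus\{0,1\}$ equals $\Phi(a,b)$ for some $a<b$ in $U$. We fix such a pair $(a(u),b(u))$ for each $u$, taking $(0,1)$ for $u=1/2$.

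The representations may be circular. For example,
$$U=\Big\{0,\ \frac12,\ \frac1{\sqrt2},\ \frac{2+\sqrt2}4,\ 1\Big\}\tag{2}$$
is self-generating, because $\frac1{\sqrt2}=\Phi\big(\frac12,\frac{2+\sqrt2}4\big)$ and $\frac{2+\sqrt2}4=\Phi\big(\frac1{\sqrt2},1\big)$.

**Proposition 2.** Every algebraic number in $[1/2,1]$ belongs to a self-generating set.

### 5.3 Every Algebraic Exponent Occurs

We now turn a self-generating set $U$ and a number $\alpha\in U\setminus\{0,1\}$ into a rule.

**Definition 5 (The Rule $\mathcal R(U,\alpha)$).** For each $u\in U\setminus\{0\}$ and $j\in\{0,1\}$, there is a *principal* hypothesis $H_u^j$. Let $\mathcal P$ be the set of all principal hypotheses. The first two premises are
$$\mathcal J(Z;H_{\mathcal P}\mid H_1^j)\le\epsilon,\qquad j=0,1.\tag{3}$$
For each $u\in U\setminus\{0,1\}$ and each $j$, there are three further hypotheses $R_1,R_2,R_3$, called the *relays* of $(u,j)$. With $R_0=H_u^j$ and $R_4=H_{b(u)}^{1-j}$, their premises are
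$$\mathcal J\big(Z;(R_{l+1},H_{a(u)}^j)\mid R_l\big)\le\epsilon,\qquad l=0,1,2,3,\tag{4}$$
where $H_0^j$ denotes a constant. The conclusion is $\mathcal J(Z;H_{\mathcal P}\mid H_\alpha^0)$.

**Theorem 3 (Main Result).** The rule $\mathcal R(U,\alpha)$ is valid and has exponent $\alpha$. Consequently, every algebraic number in $[1/2,1]$ is the exponent of a valid rule.

The first assertion combines Theorems 4 and 5 below. The second follows from Proposition 2, with the exponent $1$ supplied by a rule whose conclusion is its premise. The set (2) gives 8 principal hypotheses and 18 relays.

The upper bound rests on the following idea. Say that a principal hypothesis has quality $\beta$ if its posterior is within $O(\epsilon)$ of $M_{\mathcal P}$ in the divergence $D_{1/\beta}$. Theorem 2 gives every principal hypothesis quality $1/2$, and (3) gives $H_1^j$ quality $1$. The premises (4) combine the qualities at $a(u)$ and $b(u)$, through $\Phi$, into a quality at $u$. Repeating this improvement leads to the fixed point recorded in $U$.

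**Theorem 4.** The rule $\mathcal R(U,\alpha)$ is valid, and $\omega(\epsilon)=O(\epsilon^\beta)$ for every $\beta<\alpha$.

### 5.4 Implications

#### 5.4.1 The Chain Rule Has No Finite Completion

Let $\mathcal V_n$ be the set of all vectors $\big(\mathcal J(Z;H_A\mid H_B)\big)_{A,B\subseteq\{1,\dots,n\}}$. By Proposition 1, its Shannon counterpart is a polyhedral cone.

**Corollary 1.** For $n\ge26$, neither $\mathcal V_n$ nor its closure is semialgebraic. That is, neither is a finite Boolean combination of polynomial inequalities, even with arbitrary real coefficients.

#### 5.4.2 Information Budgets

The same exponents occur for learning algorithms at any fixed sample size $m$. If all hypotheses are generated from the first of $m$ i.i.d. examples, then (1) gives
$$\mathcal J(Z_{trn};H_A\mid H_B)=\tfrac1m\,\mathcal J(Z_1;H_A\mid H_B).$$
So a budget argument that is correct for mutual information remains qualitatively correct for variational information, by Theorem 2. Its rate, however, depends on the particular pattern of redundancies used.

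### 5.5 Tightness Result

The lower bounds use one fixed channel from a bit $X\in\{\pm1\}$ to a real signal $W$. Given $X=\sigma$, the signal has density
$$\lambda_\sigma(w)=e^{\sigma w}\mu(w),\qquad\mu(w)=\frac1{\pi\cosh^2w}.\tag{5}$$
Another signal $V$ has *strength at most* $\rho$ if its conditional laws $P_\pm$ given $X=\pm1$ satisfy $|P_+-P_-|\le\rho(P_++P_-)$ as measures.

**Lemma 1 (Regeneration).** There is an absolute constant $K$ with the following property. Let $V$ have strength at most $\rho>0$ and be conditionally independent of $W$ given $X$. Let $\kappa$ be a Bernoulli variable, independent of $(X,W,V)$, with mean $\delta\ge K\rho^2$. Put
$$T_0=W,\qquad T_4=\begin{cases}(W,V)&\text{if }\kappa=0,\\ *&\text{if }\kappa=1.\end{cases}$$
Then one can adjoin variables $T_1,T_2,T_3$ such that $X\to T_l\to T_{l+1}$ is a Markov chain for each $l=0,1,2,3$.

No single step gains information about $X$, yet $T_4$ usually contains both $W$ and the actual value of $V$. This is possible because the whole sequence need not be a Markov chain.

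The lemma settles the circular rule of the introduction. Let $Z=X$ be a fair bit, let $V$ be a sign with $\mathbb E[V\mid Z]=\rho Z$, and take $\delta=K\rho^2$ with $\rho$ small. The four terms $\mathcal J(Z;T_{l+1}\mid T_l)$ vanish, and $\mathcal J(Z;T_0\mid T_4)\le K\rho^2$. On the other hand,
$$\mathcal J(Z;T_4\mid T_0)=(1-\delta)\,\mathcal J(Z;V\mid W)=\Theta(\rho).$$
Together with Theorem 2, this gives the modulus $\Theta(\sqrt\epsilon)$.

For $\mathcal R(U,\alpha)$, we apply the lemma at many scales at once. Informally, on an event of probability $\epsilon^{1-t}$, the hypothesis $H_u^j$ misses a signal of strength $\epsilon^{ut}$. Its relays regenerate that signal from one of strength $\epsilon^{at}$, and they fail with conditional probability $\epsilon^{2t(u-a)}$. A failure does no harm if $H_b^{1-j}$ also misses the stronger signal, which it can afford to do with probability $\epsilon^{1-at/b}$. These probabilities balance when
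$$1-t+2t(u-a)=1-at/b,$$
which is the equation $u=\Phi(a,b)$.

**Theorem 5.** For the rule $\mathcal R(U,\alpha)$ and every $\beta>\alpha$, we have $\omega(\epsilon)=\Omega(\epsilon^\beta)$ as $\epsilon\to0$. This holds even if $Z$ is required to be a fair bit.

## 6 Conclusions

Mutual information and variational information validate the same deductions about a training example, but they propagate errors very differently. For the first, the error is always linear. For the second, it lies between $\epsilon$ and $O(\sqrt\epsilon)$, and every algebraic exponent in that range is optimal for some rule. We have not determined whether every valid rule has an exponent, or whether a transcendental exponent can occur.

## Appendix A: Proof of Proposition 1

Take a shortest sequence of moves from $A_0\cup B_0$ to $B_0$. It uses each premise at most once. The quantity $I(Z;H_S)$ does not decrease when $S$ is enlarged, and it falls by $I(Z;H_{A_i}\mid H_{B_i})$ at the move for premise $i$. This proves part 1.

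Let $\mathcal F$ be an upward closed family of nonempty sets, and let $Z$ take values in a finite cyclic group. Independently for each $S\in\mathcal F$, give the members of $S$ uniformly random shares that sum to $Z$. Let $H_i$ list the shares of $i$. Then $H_S$ determines $Z$ if $S\in\mathcal F$, and it is independent of $Z$ otherwise.

For part 2, let $\mathcal F$ consist of the sets reachable from $A_0\cup B_0$. It omits $B_0$, and hence $\emptyset$. For each premise, it contains both or neither of $A_i\cup B_i$ and $B_i$, so the premise term is zero. If $Z$ is uniform on $N$ values, the conclusion term is $1-1/N$.

For part 3, necessity is clear. Conversely, a nondecreasing set function vanishing at $\emptyset$ is a nonnegative combination of indicators of such families. Share independent secrets whose entropies are the coefficients, and let $Z$ be their tuple. ∎

## Appendix B: Proof of Theorem 2

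We first record four facts, valid for $1\le p\le2$.

- **(F1)** The function $d_p$ is symmetric, convex, nonincreasing in $p$, and 3-Lipschitz in each argument. It is convex because it is the perspective of $|\cdot|^p$ composed with a linear map. Its partial derivatives have absolute value at most $2p-1$.
- **(F2)** If $S\subseteq T\subseteq T'$, then $D_p(T,S)\le D_p(T',S)$. This is Jensen's inequality, since $M_T=\mathbb E[M_{T'}\mid H_T]$.
- **(F3)** We have $D_p(S,T)\le16\,[D_p(S,S')+D_p(S',T)]$ for every $S'$. This follows from $d_p(x,y)\le4|x^{1/p}-y^{1/p}|^p\le8\,d_p(x,y)$.
- **(F4)** We have $D_1\le2^{1-1/p}D_p^{1/p}$, by Hölder's inequality.

For the lower bound, let one hypothesis in $A_0\setminus B_0$ reveal $Z$ with probability $\epsilon$ and be blank otherwise. Let the other hypotheses be constant. All premise terms are at most $\epsilon$. If $Z$ is uniform on $N$ values, the conclusion term is $\epsilon(1-1/N)$.

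For the upper bound we may assume $k\epsilon<1$, since $D_2\le2$. Take a shortest sequence of moves from $A_0\cup B_0$ to $B_0$, and close it with the enlargement $e_0:B_0\to A_0\cup B_0$. This closed walk uses each premise at most once and has at most $N=k+2$ enlargements. Add trivial enlargements so that there are exactly $N$.

Evaluate the posteriors at the true value of $Z$, where they are almost surely positive. For an enlargement $e:S\to T$ and a premise $i$ used by the walk, put
$$X_e=\frac{M_S(Z)}{M_T(Z)},\qquad Y_i=\frac{M_{B_i}(Z)}{M_{A_i\cup B_i}(Z)}.$$
Since the walk is closed, $\prod_eX_e=\prod_iY_i$. Moreover,
$$\mathbb E(1-Y_i)_+=\mathcal J(Z;H_{A_i}\mid H_{B_i})\le\epsilon,\qquad \mathbb E\sqrt{X_e}=\mathbb E\sum_z\sqrt{M_S(z)M_T(z)}\le1.$$
Hölder's inequality now gives
$$1-k\epsilon\le\mathbb E\prod_i\min(1,Y_i)\le\mathbb E\prod_eX_e^{1/(2N)}\le\prod_e\big(\mathbb E\sqrt{X_e}\big)^{1/N}\le\big(\mathbb E\sqrt{X_{e_0}}\big)^{1/N}.$$
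Hence $\mathbb E\sqrt{X_{e_0}}\ge1-Nk\epsilon$. Since $d_2(x,y)\le2(\sqrt x-\sqrt y)^2$, we obtain $D_2(A_0\cup B_0,B_0)\le4Nk\epsilon$. The bound on $\omega$ follows from (F4). ∎

## Appendix C: Proof of Proposition 2

In the coordinate $x=2u-1$, the operation $\Phi$ on $[1/2,1]^2$ becomes
$$\Psi(x,y)=\frac{(1+x)\,y}{1+y}.\tag{6}$$
Given an algebraic $\xi\in(0,1)$, it suffices to find a finite set $X\subseteq[0,1]$ containing $0,1,\xi$ in which every element of $(0,1)$ equals $\Psi(x',x'')$ for some $x'<x''$ in $X$.

**Outer moves.** Put $I=[1/5,4/5]$. For points of $(0,1)$ outside $I$, we use
$$x=\Psi\Big(0,\frac x{1-x}\Big)\quad(x<1/5),\qquad x=\Psi(2x-1,1)\quad(x>4/5).$$
Passing to the new argument lowers $1/x$ by one in the first case and doubles $1-x$ in the second. Finitely many such moves bring any point into $I$, and one move suffices from $[1/6,5/6]$. We may therefore assume $\xi\in I$.

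**A discrete set of algebraic integers.** Let $\mathcal O$ be the ring of integers of $\mathbb Q(\xi)\subset\mathbb R$. Let $\|f\|$ be the largest modulus of $f$ under the other embeddings of this field into $\mathbb C$, or $0$ if there are none. Put
$$\mathcal M=\{f\in\mathcal O:\|f\|\le1\}.$$
The Minkowski embedding makes $\mathcal O$ a lattice. This has three consequences.

1. Each bounded interval contains finitely many elements of $\mathcal M$.
2. Some $\varpi\in\mathcal O$ has $\varpi\ge2$ and $\|\varpi\|\le1/2$. For $\mathbb Q$, take $2$. Otherwise, Minkowski's convex body theorem gives a nonzero $\varpi$ with $\|\varpi\|\le1/2$. Its norm is a nonzero integer, so $|\varpi|\ge2$, and we change its sign if needed.
3. For some $G>0$, every interval $(t,t+G]$ meets $\mathcal M$. Indeed, for some $R$, every real number is within $R$ of an $f\in\mathcal O$ with $\|f\|\le R$. Multiply by $\varpi^n$, where $2^n\ge R$.

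Fix $g_0=11000\,G$, and consider the finite set
$$X_T=\{f/g\in I:\ f,g\in\mathcal M,\ 0<g\le T\}.$$
It contains $\xi$ for large $T$, since a numerator and denominator can both be multiplied by a power of $\varpi$.

We claim that, for large $T$, every element of $X_T$ labels the root of a finite binary tree with these properties: the root is not a leaf; the leaves have labels in $X_T\cup\{0,1\}$; and each inner label is $\Psi(x',x'')$, where $x'<x''$ are the labels of its children. The labels of all these trees, together with $0$ and $1$, then form the required set $X$.

**Splitting.** Start from $f/g\in X_T$. Multiply $f$ and $g$ by $\varpi$ until $g>g_0$. If $T\ge\varpi g_0$, we still have $g\le T$.

Suppose that a pair $(f,g)$ has $x=f/g\in[1/6,5/6]$ and $g>g_0$. Put $h_0=fg/(f+g)$, and choose $h\in\mathcal M\cap(h_0,h_0+G]$. Split the pair into
$$(f-h,\ h)\qquad\text{and}\qquad(h,\ g-h),$$
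with ratios $x'$ and $x''$. By (6),
$$\Psi(x',x'')=\frac fh\cdot\frac hg=x.$$
Both ratios would equal $x$ at $h=h_0$, so $x'<x<x''$. Both $h_0$ and $h$ lie in $[g/7,6g/7]$. Hence the new denominators are at most $6g/7$, and differentiation in $h$ shows that the new ratios are within $49G/g$ of $x$.

Continue splitting until the denominators are at most $g_0$. Along any branch, the ratio moves by at most $343G/g_0<1/30$ in total, so it stays in $[1/6,5/6]$. The depth is $O(\log T)$, and each split increases $\max(\|f\|,\|g\|)$ by at most one.

At each final pair, make one outer move if needed to return to $I$. The resulting pair is $(f,g)$, $(f,g-f)$ or $(2f-g,g)$. Its denominator is at most $g_0$, and both entries have $\|\cdot\|=O(\log T)$. Multiplying by $\varpi^n$ with $n=O(\log\log T)$ puts both entries in $\mathcal M$. The denominator is then at most $(\log T)^{O(1)}$, which is below $T$ for large $T$. So the ratio lies in $X_T$, and the claim follows. ∎

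## Appendix D: Proof of Theorem 4

### D.1 A Pointwise Inequality

**Lemma 2.** Let $1\le p\le2$ and $1<q\le2$, and define $r$ by $1/r=\Phi(1/p,1/q)$. For $c>0$, put $\phi(x)=d_q(x,c)$ and
$$B(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x).$$
There is a constant $C$, depending only on $q$, such that for all $x,y\ge0$,
$$0\le B(y,x)\le C\,d_q(x,y),\tag{7}$$
$$d_r(x,y)\le C\,\big[B(y,x)+d_p(x,c)+d_p(y,c)\big].\tag{8}$$

*Proof.* Assume $x\ne y$. Write $\Delta(x)=(x-c)/(x+c)$ and $s=|x-y|/(x+y)$. Then
$$\phi'=q\operatorname{sgn}(\Delta)|\Delta|^{q-1}-(q-1)|\Delta|^q,\qquad \phi''(x)=\frac{q(q-1)|\Delta|^{q-2}(1-\Delta)^2}{x+c}\quad(x\ne c).$$
The first expression is $(q-1)$-Hölder in $\Delta\in[-1,1]$, and $|\Delta(x)-\Delta(y)|\le2s$. By convexity,
$$0\le B(y,x)\le|y-x|\,|\phi'(y)-\phi'(x)|\le C|y-x|\,s^{q-1},$$
which is (7).

For (8), let $R=\max(|\Delta(x)|,|\Delta(y)|)$. Suppose first that $R\ge1/2$, say $|\Delta(x)|\ge1/2$. Then $d_p(x,c)\ge(x+c)/4$. Also, either $y\le3c$ or $d_p(y,c)\ge(y+c)/4$. So the last two terms of (8) dominate a constant multiple of $x+y\ge d_r(x,y)$.

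If $R<1/2$, then $x,y\in[c/3,3c]$, and $|\Delta|\le R$ between $x$ and $y$. The formula for $\phi''$ gives $B(y,x)\ge c\,s^2R^{q-2}/C$. We also have $d_p(x,c)+d_p(y,c)\ge cR^p$. The definition of $r$ says that $(2-q)r/2=p(1-r/2)$, and $r\le2$. Therefore
$$s^r=(s^2R^{q-2})^{r/2}(R^p)^{1-r/2}\le s^2R^{q-2}+R^p.$$
Since $d_r(x,y)\le6c\,s^r$, this proves (8). ∎

### D.2 One Improvement Step

By (3), each $\{H_1^j\}$ is reachable from $\mathcal P$. By (4), $\{H_u^j\}$ is reachable from $\{H_{b(u)}^{1-j}\}$. Since $b(u)>u$, downward induction shows that every $\{H_u^j\}$ is reachable from $\mathcal P$. In particular, the rule is valid.

Call $\beta\in[1/2,1]$ *admissible for* $u$ if the premises imply
$$D_{1/\beta}(\mathcal P,\{H_u^j\})=O(\epsilon),\qquad j=0,1,$$
with a constant independent of the joint distribution. By Theorem 2 and (F1), the admissible values form an interval containing $1/2$. Let $\beta_u$ be its supremum. By (3), $\beta_1=1$. We claim that
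$$\beta_u\ge\Phi(\beta_{a(u)},\beta_{b(u)})\qquad\text{for }u\in U,\ 1/2<u<1.\tag{9}$$

Let $1/p$ be admissible for $a(u)$, and let $1/q<1$ be admissible for $b(u)$. Abbreviate $H_u^j$, $H_{a(u)}^j$ and $H_{b(u)}^{1-j}$ to $\mathsf u$, $\mathsf a$ and $\mathsf b$. For sets $S$ containing $\mathsf a$, put $F(S)=D_q(S,\{\mathsf a\})$. If $\mathsf a\in S\subseteq T$, then
$$F(T)-F(S)=\mathbb E\sum_zB\big(M_T(z),M_S(z)\big),\tag{10}$$
where $B$ is formed with $c=M_{\{\mathsf a\}}(z)$. Indeed, the linear term in $B$ has conditional mean zero given $H_S$. Terms with $c=0$ can be dropped, because then $M_S(z)=M_T(z)=0$ almost surely.

By (4), (F2) and the triangle inequality,
$$D_1\big(\{R_l,R_{l+1},\mathsf a\},\{R_l,\mathsf a\}\big)\le4\epsilon.$$
Using (F2) and (F1), we get
$$F(\{R_{l+1},\mathsf a\})\le F(\{R_l,R_{l+1},\mathsf a\})\le F(\{R_l,\mathsf a\})+12\epsilon.$$
Summing over $l$ gives $F(\{\mathsf b,\mathsf a\})\le F(\{\mathsf u,\mathsf a\})+48\epsilon$. Then (10) and (7) yield
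$$F(\mathcal P)-F(\{\mathsf u,\mathsf a\})\le F(\mathcal P)-F(\{\mathsf b,\mathsf a\})+48\epsilon\le C\,D_q(\mathcal P,\{\mathsf b,\mathsf a\})+48\epsilon.$$
By (F3) and (F2), $D_q(\mathcal P,\{\mathsf b,\mathsf a\})\le32\,D_q(\mathcal P,\{\mathsf b\})=O(\epsilon)$. Now (8), (10) and (F2) give
$$D_r(\mathcal P,\{\mathsf u,\mathsf a\})\le C\big[F(\mathcal P)-F(\{\mathsf u,\mathsf a\})+2D_p(\mathcal P,\{\mathsf a\})\big]=O(\epsilon).$$
Finally, $D_1(\{\mathsf u,\mathsf a\},\{\mathsf u\})\le2\epsilon$ by (4). By (F1), we may thus replace $\{\mathsf u,\mathsf a\}$ with $\{\mathsf u\}$. Hence $\Phi(1/p,1/q)$ is admissible for $u$, and (9) follows by continuity.

### D.3 The Fixed Point

Put $x_u=2u-1$ and $y_u=2\beta_u-1\ge0$. Let $\nu$ be the minimum of $y_u/x_u$ over $u>1/2$. Suppose that $\nu<1$, and take the largest $u$ attaining it. Then $u<1$.

With $a=a(u)$ and $b=b(u)>u$, we have $y_a\ge\nu x_a$ and $y_b>\nu x_b$. The function $\Psi$ in (6) is nondecreasing in its first argument and strictly increasing in its second. So (9) gives
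$$y_u\ge\Psi(y_a,y_b)>\Psi(\nu x_a,\nu x_b)=\nu x_b\,\frac{1+\nu x_a}{1+\nu x_b}\ge\nu x_b\,\frac{1+x_a}{1+x_b}=\nu x_u,$$
where the last inequality uses $x_a<x_b$ and $\nu\le1$. This is a contradiction. Thus $\beta_u\ge u$ for every $u\in U\setminus\{0\}$, and (F4) completes the proof. ∎

## Appendix E: Proof of Lemma 1

By increasing $K$, we may assume $\rho\le1/256$. Let $\eta$ be a power of two with $2\rho\le\eta<4\rho$. All implied constants in this appendix are absolute.

We construct the joint law of all the variables separately for each value $\sigma$ of $X$. We must ensure that $(W,V,\kappa)$ has the prescribed law, and that the channel from $T_l$ to $T_{l+1}$ does not depend on $\sigma$.

**Step 1: Weights.** Let $\mathcal D=\{\pm\eta,\pm2\eta,\pm4\eta,\dots,\pm1/8\}$. Define an even function $g$, zero outside $\mathcal D$, by
$$g(\eta)=1,\qquad g(t)=20\eta^2/t\quad(t\in\mathcal D,\ t\ge2\eta).$$
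Put $\gamma(t)=2g(t)+g(t/2)$, which is supported on $\mathcal D\cup\{\pm1/4\}$. Define an odd function $s$, zero outside $\mathcal D$, by the recursion
$$2s(t)-s(t/2)=t\,\gamma(t),\qquad t\in\mathcal D.\tag{11}$$
Then $s(\eta)=\eta$, $s(2\eta)=3\eta/2+20\eta^2$, and $s(t)=s(t/2)/2+40\eta^2$ for $t\ge4\eta$ in $\mathcal D$. By induction, $0\le s(t)\le3\eta^2/t+80\eta^2\le13\eta^2/t$ for $t\ge2\eta$ in $\mathcal D$. Hence
$$\tfrac32|s(t)|\le g(t),\qquad\sum_tt^2g(t)=O(\eta^2).\tag{12}$$
Let $\Gamma=\sum_t\gamma(t)\cosh t$. Then $\Gamma=3\sum_tg(t)+O(\eta^2)$ and $\Gamma\ge6$.

**Step 2: Channels.** Let $Q$ be the kernel that moves from $x$ to $y=x-t$ with weight
$$\frac{\gamma(t)\,\mu(x-t)}{\Gamma\,\mu(x)}.$$
It does not depend on $\sigma$. If $x$ has density $\lambda_\sigma$, then by (5) the pair $(y,t)$ has density
$$h(y,t)=\lambda_\sigma(y)\cdot e^{\sigma t}\gamma(t)/\Gamma.\tag{13}$$
This is a product of probability densities. In particular, $Q$ preserves $\lambda_\sigma$.

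Since $\gamma$ is even and $\log\mu$ has bounded first and second derivatives, the total weight leaving any $x$ is $1+O(\eta^2)$. Choose $\vartheta=e^{-C_1\eta^2}$ so that $\vartheta Q$ is sub-Markov, and send its missing mass to an absorbing state $*$.

We use $\vartheta Q$ for each of the first three channels. In the third, we also attach a sign $v$ whose mean is $c_0\operatorname{sgn}(t)$, where $t$ is the step just taken. Under (13), the mean of $\sigma\operatorname{sgn}(t)$ is
$$\sum_t\gamma(t)\sinh|t|/\Gamma\ \ge\ \tanh\eta\ \ge\ \rho.$$
So we can choose $c_0\in[0,1]$, independent of $\sigma$, such that $v$ has law $\nu_\sigma(v)=(1+\sigma\rho v)/2$. Away from $*$, the variable $T_3=(y,v)$ then has density $\vartheta^3\lambda_\sigma(y)\nu_\sigma(v)$.

This specifies the laws of $(T_0,T_1)$, $(T_1,T_2)$ and $(T_2,T_3)$. We next couple them so that the path almost always returns to its starting point.

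**Step 3: Closed paths.** Put $\psi(c)=\sigma/2+\tanh c$ and
$$f_t(c)=\lambda_\sigma(c)\,\big[g(t)+\psi(c)s(t)\big]/\Gamma.$$
By (12), $0\le f_t\le2g(t)\lambda_\sigma/\Gamma$. The first two derivatives of $\log\lambda_\sigma$ and of $\psi$ are bounded, so $|f_t''|=O(g(t)\lambda_\sigma/\Gamma)$.

Define a measure on triples $(x_0,x_1,x_2)$ by giving density $f_t(c)$ to each of the three cyclic rotations of $(c+t,c,c-t)$, for $c\in\mathbb R$ and $t\in\mathcal D$. The three cyclic pairs have the same marginal. At the pair $(y+t,y)$, whose midpoint is $c=y+t/2$, its density is
$$f_t(c-t/2)+f_t(c+t/2)+f_{-t/2}(c)=\frac{\lambda_\sigma(c)}\Gamma\Big[\gamma(t)+\psi(c)\big(2s(t)-s(t/2)\big)+O\big(t^2g(t)\big)\Big].$$
Expanding (13) about the same midpoint gives
$$h(y,t)=\frac{\lambda_\sigma(c)\gamma(t)}\Gamma\cdot\frac{e^{\sigma t/2}\mu(c-t/2)}{\mu(c)}=\frac{\lambda_\sigma(c)\gamma(t)}\Gamma\big[1+t\psi(c)+O(t^2)\big].$$
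The last bracket is bounded below by a positive constant, by the middle expression. By (11), the pair density is therefore at most $(1+Ct^2)\,h(y,t)$ for $t\in\mathcal D$. For $|t|=1/4$, the pair density is at most $2\lambda_\sigma(c)\gamma(t)/\Gamma$, so the same bound holds with a larger $C$.

Now multiply each $f_t$ by $e^{-C_2t^2}$. For a large enough constant $C_2$, the pair density is at most
$$e^{-C_2t^2/4}(1+Ct^2)\,h(y,t)\le\vartheta^3h(y,t),\tag{14}$$
because $|t|\ge\eta$. The density of $x_0$ is now
$$\frac{\lambda_\sigma(x_0)}\Gamma\sum_t\big[3g(t)+3\psi(x_0)s(t)+O(t^2g(t))\big]\ge(1-C_3\eta^2)\,\lambda_\sigma(x_0),\tag{15}$$
by (12) and the oddness of $s$.

**Step 4: Gluing.** Turn each triple into the path $T_0=x_0$, $T_1=x_1$, $T_2=x_2$, $T_3=(x_0,v)$, where $v$ is drawn from the step $x_2-x_0$ as in Step 2. By (14), the three consecutive marginals of this measure are dominated by those prescribed in Step 2.

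The three differences are nonnegative measures that agree on their shared one-variable marginals. They can therefore be glued into a Markov measure on paths. Adding this measure gives a law of $(T_0,\dots,T_3)$ with exactly the prescribed consecutive marginals.

**Step 5: The coin.** Let $E$ be the event that $T_3=(T_0,v)$ for some $v$. On $E$, the density of $(T_0,v)$ is at most $\lambda_\sigma\nu_\sigma$. By (15), its sum over $v$ is at least $(1-C_3\eta^2)\lambda_\sigma$. Since $\nu_\sigma\ge1/4$, this density is at least
$$(1-4C_3\eta^2)\,\lambda_\sigma\nu_\sigma\ge(1-\delta)\,\lambda_\sigma\nu_\sigma$$
when $K$ is large. By randomly discarding part of $E$, we obtain an event $E'$ on which the density is exactly $(1-\delta)\lambda_\sigma\nu_\sigma$. Set $\kappa=0$ on $E'$ and $\kappa=1$ elsewhere.

The strength assumption makes
$$G_v=\frac{P_++P_-}2+v\,\frac{P_+-P_-}{2\rho}\qquad(v=\pm1)$$
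probability measures, and $\sum_v\nu_\sigma(v)G_v=P_\sigma$. Draw $V$ from $G_v$ on $E'$, and from $P_\sigma$ elsewhere. Given $X=\sigma$, the variables $W=T_0$, $V$ and $\kappa$ are then independent and have the required laws.

It remains to check the last channel. Given $T_3=(y,v)$, the variable $T_4$ equals $(y,V)$ with $V\sim G_v$ with probability $(1-\delta)/\vartheta^3$, and it equals $*$ otherwise. Given $T_3=*$, it equals $*$. Neither case depends on $\sigma$. ∎

The construction depends on $P_\pm$ only through the explicit formulas of Step 5. It can therefore be applied measurably after conditioning on side information.

## Appendix F: Proof of Theorem 5

Fix a small $\zeta>0$ and an integer $N$ such that
$$\frac1N<\zeta^2\min_{u\in U\setminus\{0,1\}}\Big(1-\frac{a(u)}{b(u)}\Big).\tag{16}$$
Put $\mathcal T=\{0,1/N,\dots,1\}$ and $\Lambda=\{ut:u\in U,\ t\in\mathcal T\}$. The construction has a parameter $\theta\to0$. Implied constants may depend on $U,\zeta,N$, but not on $\theta$.

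### F.1 Signals

Let $(X_\ell)_{\ell\in\Lambda}$ be a Markov chain of fair signs, in increasing order of $\ell$, with
$$X_0=Z,\qquad\mathbb E[X_{\ell'}\mid X_\ell]=\theta^{\ell'-\ell}X_\ell\quad(\ell<\ell').$$
Given the chain, draw independent signals $W_\ell$ with densities $\lambda_{X_\ell}$. Write $W_{<\ell}$ and $W_{\ge\ell}$ for the corresponding tuples.

**Lemma 3.** Let $\ell<\ell'$ in $\Lambda$. Conditionally on $(W_i)_{i<\ell',\,i\ne\ell}$, the tuple $W_{\ge\ell'}$ has strength $O(\theta^{\ell'-\ell})$ as a signal about $X_\ell$. Moreover, for $\ell'>0$,
$$\mathcal J(Z;W_{\ge\ell'}\mid W_{<\ell'})=O(\theta^{\ell'}),\qquad\mathcal J(Z;W_{\ell'}\mid W_{<\ell'})=\Omega(\theta^{\ell'}).\tag{17}$$

*Proof.* Fix the values $w_i$ for $\ell<i<\ell'$. The conditional channel from $X_\ell$ to $X_{\ell'}$ is the row normalization of a $2\times2$ matrix $A$. This matrix is an alternating product of transition matrices and the matrices $\operatorname{diag}(\lambda_+(w_i),\lambda_-(w_i))$. The transition matrices have diagonal entries at least $1/2$. With $\Pi=\prod_{\ell<i<\ell'}\lambda_+(w_i)\lambda_-(w_i)$, we therefore have
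$$\det A=\theta^{\ell'-\ell}\,\Pi,\qquad A_{++}A_{--}\ge4^{-|\Lambda|}\,\Pi.$$
So $\chi=A_{+-}A_{-+}/(A_{++}A_{--})$ satisfies $0\le1-\chi\le4^{|\Lambda|}\theta^{\ell'-\ell}$.

The two likelihood ratios of the normalized channel lie on opposite sides of $1$ and have quotient $\chi$. Both are thus in $[\chi,1/\chi]$, and the channel has strength at most $1-\chi$. Passing from $X_{\ell'}$ to $W_{\ge\ell'}$ cannot increase the strength.

For a binary $Z$ and a signal $V$ with conditional laws $P_\pm$, we have
$$\mathcal J(Z;V)=2\Pr\{Z=1\}\Pr\{Z=-1\}\,\|P_+-P_-\|_{TV}.$$
Take $\ell=0$, and note that conditioning also on $W_0$ changes only the law of $Z$, not the channel. This gives the upper bound in (17).

For the lower bound, restrict to the event that $|W_i|\le1$ for all $i<\ell'$, which has probability $\Omega(1)$. On this event, both values of $Z$ have posterior probability $\Omega(1)$, and the normalized channel has determinant $\Omega(\theta^{\ell'})$. The distance between the two conditional laws of $W_{\ell'}$ is this determinant times $\|\lambda_+-\lambda_-\|_{TV}$. ∎

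### F.2 Principal Hypotheses

Independently of the bits and signals, draw $(\tau_0,\tau_1)\in\mathcal T^2$ with
$$\Pr\{\tau_0=t_0,\ \tau_1=t_1\}\ \propto\ \theta^{(1-\zeta)(1-\min(t_0,t_1))}.$$
For $t'\le t$ in $\mathcal T$, this gives
$$\Pr\{\tau_j=t\}=\Theta\big(\theta^{(1-\zeta)(1-t)}\big),\qquad\Pr\{\tau_{1-j}=t'\mid\tau_j=t\}=\Theta\big(\theta^{(1-\zeta)(t-t')}\big).\tag{18}$$
Define
$$H_u^j=(\tau_j,\ W_{<u\tau_j}).$$
By (17) and (18), using the trivial bound $\mathcal J\le1$ at $t=0$, the terms in (3) are at most
$$\sum_{t\in\mathcal T}O\big(\theta^{(1-\zeta)(1-t)+t}\big)=O(\theta^{1-\zeta}).\tag{19}$$
When $\tau_0=1$, the hypothesis $H_1^0$ contains $W_\alpha$. So the conclusion term is at least
$$\Pr\{\tau_0=1\}\cdot\mathcal J(Z;W_\alpha\mid W_{<\alpha})=\Omega(\theta^\alpha).\tag{20}$$

### F.3 Relays

Fix $u\in U\setminus\{0,1\}$ and $j$, and write $a=a(u)$ and $b=b(u)$. Each relay will contain $\tau_j$, as $R_0$ does. Each term in (4) is then an average of its conditional values given $\tau_j$.

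If $\tau_j<\zeta$, let the relays contain nothing else. By (18), this case contributes $O(\theta^{(1-\zeta)^2})$. We show that the other cases can be made to contribute zero.

Condition on $\tau_j=t\ge\zeta$, and put
$$\ell=at,\qquad\ell'=ut,\qquad Y=(W_i)_{i<\ell',\,i\ne\ell},\qquad V=W_{\ge\ell'},\qquad\kappa=\mathbb I\{b\,\tau_{1-j}\le at\}.$$
By Lemma 3, given $Y$, the signal $V$ has strength at most $\rho=C\theta^{t(u-a)}$ about $X_\ell$. Let $g=t(1-a/b)$. Because $u=\Phi(a,b)$, we have $2t(u-a)=g$, so $\rho^2=C^2\theta^g$.

The coin $\kappa$ is independent of all bits and signals. Rounding $at/b$ down to $\mathcal T$ and using (18), its mean is
$$\delta=\Omega\big(\theta^{(1-\zeta)(g+1/N)}\big).$$
By (16) and $t\ge\zeta$, this exponent is strictly below $g$. Thus $\delta\ge K\rho^2$ for all small $\theta$.

Apply Lemma 1 conditionally on $Y$, with the bit $X_\ell$ and $T_0=W_\ell$. Draw $T_1,T_2,T_3$ from their conditional law given $(Y,X_\ell,W_\ell,V,\kappa)$, using fresh randomness for each $(u,j)$. Set
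$$R_l=(\tau_j,Y,T_l),\qquad l=1,2,3.$$
The same formula with $l=0$ describes $R_0=H_u^j$.

Given $(Y,X_\ell)$, the target $Z$ is independent of $(W_\ell,V,\kappa)$, and hence of $(T_0,\dots,T_4)$. Together with Lemma 1, this shows that $Z$ is independent of $T_{l+1}$ given $(Y,T_l)$, for $l=0,\dots,3$. Also, $H_a^j$ is a function of $(\tau_j,Y)$. The terms in (4) therefore vanish for $l=0,1,2$.

For $l=3$, observe that $H_b^{1-j}$ is a function of $(Y,T_4,\tau_{1-j})$. If $\kappa=0$, then $(Y,T_4)$ contains every signal. If $\kappa=1$, then $b\,\tau_{1-j}\le\ell$, so the required signals are already in $Y$. Furthermore, $T_4$ determines $\kappa$, and given $\kappa$, the variable $\tau_{1-j}$ is independent of $(Z,Y,T_3,T_4)$. It follows that $Z$ is independent of $(T_4,\tau_{1-j})$ given $(Y,T_3)$. So the last term vanishes too.

Combining this with (19), every premise term is $O(\theta^{(1-\zeta)^2})$. By (20), the conclusion term is $\Omega(\theta^\alpha)$. This holds for all sufficiently small $\theta$, and it survives the quantization described in Section 2. Hence
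$$\omega(\epsilon)=\Omega\big(\epsilon^{\alpha/(1-\zeta)^2}\big).$$
Since $\zeta$ is arbitrary, the theorem follows. ∎

## Appendix G: Proof of Corollary 1

Take the rule $\mathcal R(U,1/\sqrt2)$ for the set (2), adding unused hypotheses if $n>26$. If $\mathcal V_n$ were semialgebraic, then $\omega$ would be a semialgebraic function, by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0^+$ to $c\,\epsilon^q$ for some $c>0$ and rational $q$ (Bochnak et al., 1998). This contradicts Theorem 3.

The modulus computed over the closure of $\mathcal V_n$ lies between $\omega(\epsilon)$ and $\omega(2\epsilon)$. It has the same exponent, so the same argument applies. ∎
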